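# Resolution Limits for Learning a Signal from Shifted, Aliased, and Noisy Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a signal with $D$ Fourier coefficients on the $d$-dimensional torus from noisy copies, each translated by an unknown random amount and recorded on only $L^d \ll D$ pixels. We show that $L^d \gtrsim q\,D^{1/(q-1)}$ pixels suffice for the first $q\ge 3$ moments of the data to determine almost every signal. We also show that this many are necessary whenever $q \le 1+\frac12\ln D$. The constants depend only on $d$. Consequently, for bandwidth $L^\gamma$ with non-integer $\gamma>1$, the sample complexity at high noise level $\sigma$ is of order $\sigma^{2\lceil\gamma\rceil+2}$. For shifts on a fine grid, this proves a conjecture of Bendory, Jaffe, Leeb, Sharon, and Singer. For continuous shifts, a case they left open, it gives recovery up to a single translation without any prior on the signal.

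## 1 Introduction

Multi-frame super-resolution seeks a finely resolved signal from many coarse views of it. For example, suppose a camera takes $n$ exposures of a periodic scene $x$ and moves by an unknown amount $\theta_i$ before each one. With pixels on the grid $G=\{0,1/L,\dots,(L-1)/L\}^d$, the data are

$$
Y_i(u)=x(u+\theta_i)+\sigma\,\xi_i(u),\qquad u\in G,\quad i=1,\dots,n, \tag{1}
$$

where the $\xi_i(u)$ are independent standard Gaussians. A single exposure cannot separate frequencies that are congruent modulo $L$. Different shifts mix these frequencies with different phases, so many exposures together may separate them.

When $\sigma$ is small, one can estimate the shifts and then solve a linear system. When $\sigma$ is large, as in cryo-electron microscopy, individual shifts cannot be estimated. The task then becomes that of learning a latent-variable model, and we ask how much resolution a given number of samples can buy.

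### 1.1 Multi-Reference Alignment

Without aliasing, (1) is the multi-reference alignment (MRA) model. Its sample complexity at high noise is governed by moments. If $q$ is the lowest order at which the moments determine the signal, then order $\sigma^{2q}$ observations are necessary and sufficient (Abbe et al., 2018; Bandeira et al., 2020, 2023). For generic signals, $q=3$ (Perry et al., 2019).

### 1.2 Super-Resolution MRA

Bendory et al. (2022) introduced the aliased problem for $d=1$, with signals and shifts on a fine grid of $M=KL$ points. They reduced it to a mixture of $K$ MRA models and showed that third moments can reach $M$ of order $L^2$. Their argument identifies the signal up to a finite list. It rests on a rank condition of Bandeira et al. (2023) that was checked by computer for a bounded range of $L$.

They closed with two problems.

1. **Higher moments.** They conjectured that, for every $q\ge3$, having $n/\sigma^{2q}\to\infty$ permits resolution $M$ of order $L^{q-1}$.
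2. **Continuous shifts.** They asked about bandlimited signals that are shifted by arbitrary real amounts and sampled below the Nyquist rate. The reduction to a finite mixture of generic components is unavailable here.

### 1.3 Our Contribution

We settle both problems, in every dimension. Let $D$ be the number of unknown Fourier coefficients. For $3\le q\le 1+\frac12\ln D$, the number of pixels at which the first $q$ moments begin to identify a generic signal is

$$
L^d \;\asymp\; q\,D^{1/(q-1)} .
$$

Above this threshold, a moment-matching estimator has mean squared error $O(\sigma^{2q}/n)$. Below it, every estimator needs $\Omega(\sigma^{2q+2})$ observations. Thus $\sigma^6$ samples square the resolution, $\sigma^8$ samples cube it, and so on. The identification is global: no finite list of false candidates remains.

### 1.4 Related Works

Recovery from known shifts is a case of generalized sampling (Papoulis, 1977). Vandewalle et al. (2007) treat unknown shifts of aliased signals by estimating the shifts jointly with the signal, which requires low noise.

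In the high-noise regime, the closest work is Bendory et al. (2022). Wein (2018) and Moitra and Wein (2019) recover mixtures of random signals from third moments, with at most about $\sqrt L$ components. Balanov et al. (2026) and Weicht and Wein (2026) study MRA followed by a projection, which loses information in a different way from aliasing.

We take from Bandeira et al. (2023) the use of Jacobian ranks and transcendence degrees to study moments. Our lower bound uses the moment expansion of Bandeira et al. (2020). Our frequency set is a variant of the digit construction of thin additive bases, as in Rohrbach (1937). The new ingredients are a rigidity property of this set and an argument that turns a finite list of candidates into a unique one.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\varphi_k(\theta)=e^{2\pi \mathrm i\langle k,\theta\rangle}$. For $v\in\mathbb R^d$, we write $|v|$ for the sup norm and $Q(v,r)=\{k\in\mathbb Z^d:|k-v|\le r\}$. The standard basis is $e_1,\dots,e_d$. Throughout, $L\ge2$.

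We treat two models together.

- **Continuous model.** The frequency set is $F=Q(0,B)$, for an integer $B\ge L/2$. The shifts are uniform on $\mathbb T^d$. (Smaller $B$ gives no aliasing.)
- **Discrete model.** The frequency set is $F=\mathbb Z_M^d$, with $M=KL$. The shifts are uniform on the fine grid $(M^{-1}\mathbb Z/\mathbb Z)^d$, which is also the domain of the signal. We set $B=M/2$.

In both, $D=|F|$ and $V=\operatorname{span}_{\mathbb C}\{\varphi_k:k\in F\}$. A *signal* is a real-valued $x=\sum_k\widehat x(k)\varphi_k\in V$. Integrals and the norm $\|x\|^2=\int x^2$ are taken with respect to the law of the shift.

### 2.2 Aliasing and Moments

For $m\in\mathbb Z_L^d$, let $V_m$ be the span of the $\varphi_k$ with $k\in F$ and $k\equiv m \pmod L$. The component $x_m\in V_m$ of $x$ is its $m$-th *channel*. Orthogonality of characters on the grid (see, e.g., Subedi and Tewari, 2024, Lemma 5) gives the classical aliasing identity

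$$
L^{-d}\sum_{u\in G}x(u+\theta)\,e^{-2\pi\mathrm i\langle m,u\rangle}=x_m(\theta).
$$

Let $\mathcal M_q(x)$ be the vector of pixel moments $\int\prod_{u\in G}x(u+\theta)^{\nu_u}\,d\theta$, over multi-indices $\nu$ of total degree between $1$ and $q$. By the aliasing identity, it is linearly equivalent to the list of *channel moments*

$$
\int x_{m_1}\cdots x_{m_r}
=\sum_{\substack{k_1+\dots+k_r=0\\ k_i\in F,\ k_i\equiv m_i}}\widehat x(k_1)\cdots\widehat x(k_r),\qquad 1\le r\le q. \tag{2}
$$

In the discrete model, frequencies are added modulo $M$. We regard the expressions (2) as polynomials on all of $V$.

### 2.3 Generic Signals

A signal is *generic* if its $D$ Fourier coefficients are algebraically independent over $\mathbb Q$. Almost every signal is generic, because a nonzero polynomial on $V$ vanishes only on a null set of real signals.

We use two standard facts. First, a matrix of rational polynomials attains its largest rank at every generic point. Second, by the Jacobian criterion, the field generated by a family of rational polynomials has transcendence degree equal to the largest rank of their Jacobian.

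## 3 Learning from Aliased Observations

### 3.1 Problem Setting

The learner knows $\sigma$ and receives $n$ independent observations from (1). Some signals produce the same distribution, and we call them *equivalent* in the following cases.

- In the continuous model, two signals are equivalent if one is a translate of the other.
- In the discrete model, the fine grid splits into $K^d$ cosets of $G$, so a signal splits into $K^d$ subsignals. Two signals are equivalent if their subsignals agree up to reordering and separate cyclic shifts. This ambiguity was identified by Bendory et al. (2022).

We measure error by $\operatorname{dist}(x,x')=\min\|x-x''\|$, where $x''$ ranges over the signals equivalent to $x'$.

### 3.2 A Moment-Matching Estimator

Let $\mathrm{He}_j$ denote the probabilists' Hermite polynomials, and define

$$
\widehat{\mathcal M}_\nu=\frac1n\sum_{i=1}^n\prod_{u\in G}\sigma^{\nu_u}\,\mathrm{He}_{\nu_u}\!\big(Y_i(u)/\sigma\big).
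$$

The vector $\widehat{\mathcal M}$ is unbiased for $\mathcal M_q(x)$. Our estimator $\widetilde x_n$ is a measurable minimizer of $\|\mathcal M_q(x')-\widehat{\mathcal M}\|_2$ over all signals $x'$. A minimizer exists because $\|x'\|^2$ is one of the moments.

### 3.3 Error Bounds

The following theorem is proved in Appendix B.

**Theorem 1 (Upper Bound).** *For every $d$ there is a constant $C_d$ with the following property. Suppose $q\ge3$ and*

$$
L^d\ge C_d\,q\,D^{1/(q-1)}. \tag{3}
$$

*Then, in either model, every generic signal $x$ satisfies:*

1. *Every signal $x'$ with $\mathcal M_q(x')=\mathcal M_q(x)$ is equivalent to $x$.*
2. *There is a constant $C$, independent of $n$ and $\sigma$, such that for all $n\ge1$ and $\sigma\ge1$,*
$$
\mathbb E\,\operatorname{dist}(\widetilde x_n,x)^2\le C\,\frac{\sigma^{2q}}{n}.
$$

For $d=1$ in the discrete model, (3) reads $M\le (L/(C_1q))^{q-1}$. This is the conjectured resolution.

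**Proof Technique for Upper Bound.** We set aside a bounded number of channels and show that the others are determined up to finitely many choices, apart from translation. To do so, we evaluate the Jacobian at a point with at most one frequency per channel. There, each kernel vector splits into functions $\eta$ on the frequency set that satisfy $\eta(s_1)+\dots+\eta(s_q)=0$ whenever $s_1+\dots+s_q$ takes a prescribed value. We build a multiscale frequency set on which all such functions are affine.

The reserved channels are algebraically independent of the finitely many candidates. Any competing signal must therefore be related to $x$, on those channels, by linear maps that preserve second and third moments identically. In the continuous model, a trace computation shows that these maps are diagonal in the Fourier basis. This separates the aliased sums (2) into their individual terms, from which the phases follow.

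The next theorem, proved in Appendix C, shows that (3) is optimal up to its constant.

**Theorem 2 (Lower Bound).** *Suppose $q\ge2$ and*

$$
\binom{L^d+q-1}{q-1}<D-d. \tag{4}
$$

*This holds, in particular, if $q\le1+\frac12\ln D$ and $L^d\le qD^{1/(q-1)}/50$. Then, in either model, for every generic $x$ there are an inequivalent signal $x'$ and a constant $c>0$ with the following property. If $\sigma\ge1$ and $n\le c\,\sigma^{2q+2}$, every estimator has error at least $\operatorname{dist}(x,x')/2$ with probability at least $1/4$ under one of $x$ and $x'$.*

**Corollary 3.** *Fix $d$ and a non-integer $\gamma>1$, and let $B\asymp L^\gamma$. For every sufficiently large $L$, the sample complexity of recovering a generic signal as $\sigma\to\infty$ is of order $\sigma^{2\lceil\gamma\rceil+2}$, in the sense of Theorems 1 and 2.*

To see this, apply Theorem 1 with $q=\lceil\gamma\rceil+1$ and Theorem 2 with $q=\lceil\gamma\rceil$.

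## 4 Discussion and Future Work

We determined the pixel threshold up to a factor depending on $d$, and with it the exponent of $\sigma$ in the sample complexity. We did not determine the leading constant of the threshold. Our upper bound also does not cover $L^d\ll\log D$.

The constant $C$ in Theorem 1 depends on the signal and on the dimensions. Bounding it for random signals would require a lower bound on the singular values of the Jacobian, where we have only established its rank.

Finally, our estimator solves a nonconvex problem. Which resolutions can be reached in polynomial time remains open.

## References

- E. Abbe, J. M. Pereira, and A. Singer. Estimation in the group action channel. *ISIT*, 2018.
- A. Balanov, J. Katz, T. Bendory, and D. Edidin. Projected multi-reference alignment. arXiv:2605.25533, 2026.
- A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 2023.
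- A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.
- T. Bendory, A. Jaffe, W. Leeb, N. Sharon, and A. Singer. Super-resolution multi-reference alignment. *Information and Inference*, 2022.
- A. Moitra and A. S. Wein. Spectral methods from tensor networks. *STOC*, 2019.
- A. Papoulis. Generalized sampling expansion. *IEEE Transactions on Circuits and Systems*, 1977.
- A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer. The sample complexity of multireference alignment. *SIAM Journal on Mathematics of Data Science*, 2019.
- H. Rohrbach. Ein Beitrag zur additiven Zahlentheorie. *Mathematische Zeitschrift*, 1937.
- U. Subedi and A. Tewari. Controlling statistical, discretization, and truncation errors in learning Fourier linear operators. arXiv:2408.09004, 2024.
- P. Vandewalle, L. Sbaiz, J. Vandewalle, and M. Vetterli. Super-resolution from unregistered and totally aliased signals using subspace methods. *IEEE Transactions on Signal Processing*, 2007.
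- T. Weicht and A. S. Wein. Beyond frequency marching: orbit recovery in dihedral and projected multireference alignment. arXiv:2606.11701, 2026.
- A. S. Wein. *Statistical Estimation in the Presence of Group Actions*. PhD thesis, MIT, 2018.

## Appendix A: Technical Lemmas

Throughout Appendices A and B, we assume (3) with $C_d$ sufficiently large. In particular, $L$ exceeds any prescribed constant depending on $d$. Set $\zeta=6+8\cdot4^d$, and fix a set $Z\subseteq\mathbb Z_L^d$ of at most $\zeta$ *reserved* channels.

### A.1 A Multiscale Frequency Set

Define the following quantities, which depend only on $d$:

$$
w=2(\zeta+2^d+1),\qquad J=2\zeta+5,\qquad a_j=10w\,2^je_1\ \ (1\le j\le J),\qquad \Delta=10w\,2^J+w+1.
$$

A *block* is an integer translate of $\{0,1\}^d$. An affine function is determined by its values on a block. The *cluster* with base $b\in\mathbb Z^d$ is the union of the $J$ blocks $b+a_j+\{0,1\}^d$.

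Next, define the scales

$$
p=q-2,\qquad R_0=L/3,\qquad \lambda=(B/R_0)^{1/p}\ge1,\qquad R_i=R_0\lambda^i,\qquad g_i=R_{i-1}/100.
$$

Thus $R_p=B$. Since $B^d\le D$, condition (3) gives

$$
\lambda^{dp}\le\frac{3^dD}{L^d}\le\Big(\frac{L^d}{C_dq}\Big)^{p},
\qquad\text{and hence}\qquad p\lambda^d\le \frac{L^d}{C_d}.
$$

For each level $i=1,\dots,p$, partition $[-R_i,R_i]^d$ into at most $(400\lambda)^d$ equal cubes with side in $[g_i/2,g_i]$. Place one *level-$i$ cluster* inside each cube. Also place one *corner cluster* inside each of $[B-L/2,B]^d$ and $[-B,-B+L/2]^d$. We require the bases of all clusters to be more than $4\Delta$ apart modulo $L$.

A greedy choice achieves this. Every cube has side at least $L/600$, so it offers at least $(L/1000)^d$ possible bases with distinct residues. There are at most $(400^d+2)L^d/C_d$ clusters, and each excludes at most $(8\Delta+1)^d$ residues. For large $C_d$, a base is always available.

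Call an integer point a *hole* if, modulo $L$, it equals a cluster point or an element of $Z$. Let $S_0$ be $Q(0,R_0)$ with the holes removed. For $i\ge1$, let $S_i$ be the union of the level-$i$ clusters. Let $S$ be the union of $S_0,\dots,S_p$ and the corner clusters. Then $S\subseteq[-B,B]^d$, and its points have distinct residues modulo $L$, none of which lies in $Z$.

**Lemma 1.**

*(a) For every $v\in\mathbb Z^d$, at most $\zeta+2$ of the $J$ windows $Q(v-a_j,w)$ contain a hole.*

*(b) Let $1\le i\le p$ and $v\in Q(0,R_i+10g_i)$. Then some level-$i$ cluster is contained in $Q(v,11g_i)$. Moreover, $v=s_0+\dots+s_i$ with $s_j\in S_j$, where $Q(s_0,w)\subseteq S_0$ and $s_1+\{0,1\}^d\subseteq S_1$.*

*(c) Every $t\in Q(0,2B)$ is a sum of $q$ elements of $S$.*

*Proof.* (a) The windows are disjoint modulo $L$, so $Z$ affects at most $\zeta$ of them. If an $L\mathbb Z^d$-translate of a cluster meets a window, its base $b$ is within $2\Delta$ of $v$. By the separation of the bases, there is at most one such translate.

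If window $j$ meets block $j'$ of that translate, then $|v-b-a_j-a_{j'}|\le w+1$. Distinct values of $a_j+a_{j'}$ are at least $20w$ apart, so this inequality fixes $2^j+2^{j'}$. It therefore fixes the set $\{j,j'\}$, and at most two further windows are affected.

(b) Take the cluster in a cube that contains the point of $[-R_i,R_i]^d$ nearest to $v$. It lies in $Q(v,11g_i)$. Subtracting any of its points from $v$ leaves a remainder of norm at most $11g_i\le R_{i-1}$, so we can repeat the step at the next level down.

At level 1, let $v'$ be the remainder and $b$ the base of the chosen cluster. By (a), there is a $j$ for which $Q(v'-b-a_j,w)$ contains no hole. Set $s_1=b+a_j$ and $s_0=v'-s_1$. Since $11g_1+w\le R_0$, we have $Q(s_0,w)\subseteq S_0$.

(c) Choose $s\in S_p$ within $g_p$ of $t/2$, and apply (b) to $t-s$ with $i=p$. ∎

### A.2 Rigidity of the Frequency Set

**Lemma 2.** *Let $T\subseteq\mathbb Z^d$ be nonempty. Suppose $\eta:S\to\mathbb C$ vanishes at all points of distance greater than $B$ from $T$, and that*

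$$
\eta(s_1)+\dots+\eta(s_q)=0\quad\text{whenever } s_1,\dots,s_q\in S \text{ and } s_1+\dots+s_q\in T. \tag{5}
$$

*Then $\eta(s)=\langle\alpha,s\rangle+\beta$ for some $\alpha\in\mathbb C^d$ and $\beta\in\mathbb C$.*

*Proof.* Call $v\in\mathbb Z^d$ *active* if $|t-v|\le B+10g_p$ for some $t\in T$. If $v$ is inactive, then $\eta$ vanishes on $S\cap Q(v,10g_p)$, and each local claim below is trivial. We therefore prove the local claims only for active $v$.

For such $v$ and $t$, Lemma 1(b) gives

$$
t-v=s_0+y+z,\qquad Q(s_0,w)\subseteq S_0,\qquad y+\{0,1\}^d\subseteq S_1, \tag{6}
$$

where $z$ is a sum of $q-3$ elements of $S$. These $q-3$ elements stay fixed in Steps 1 and 2.

**Step 1: second differences vanish.** Let $e,e'$ be standard basis vectors, possibly equal, and suppose that $v,\,v+e,\,v+e',\,v+e+e'\in S$. For $u\in\{0,e'\}$, the triples

$$
(v+u,\ s_0-u-e,\ y+e)\qquad\text{and}\qquad(v+u+e,\ s_0-u-e,\ y)
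$$

both lie in $S^3$ and sum to $t-z$. Subtracting the two instances of (5) gives

$$
\eta(v+u+e)-\eta(v+u)=\eta(y+e)-\eta(y).
$$

The right side does not depend on $u$. Hence the second differences of $\eta$ vanish, and $\eta$ is affine on every lattice cube contained in $S_0$.

**Step 2: $\eta$ is affine on $S_0$.** For $k\in S\cap Q(v,w)$, the triple $(k,\,s_0+v-k,\,y)$ sums to $t-z$. So $\eta(k)+\eta(s_0+v-k)$ does not depend on $k$. By Step 1, $\eta$ is affine on $Q(s_0,w)$, and it is therefore affine on $S\cap Q(v,w)$.

Now let $v,v'$ be neighboring points of $Q(0,R_0)$. The set $Q(v,w)\cap Q(v',w)\cap Q(0,R_0)$ contains $w/2=\zeta+2^d+1$ disjoint blocks. It meets at most one translated cluster block, so it has at most $\zeta+2^d$ holes. One of the disjoint blocks thus lies in $S_0$, and the affine functions attached to $v$ and $v'$ coincide. Consequently, $\eta(s)=\langle\alpha,s\rangle+\beta$ on all of $S_0$.

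**Step 3: induction on the level.** Suppose this formula holds on $S_0\cup\dots\cup S_{i-1}$. We claim that $\eta$ is affine on $S\cap Q(v,5g_i)$ for every $v\in\mathbb Z^d$.

For active $v$, the descent in Lemma 1(b) gives a sum $z$ of one element from each of $S_{i+1},\dots,S_p$, and a level-$i$ cluster whose points $y$ all satisfy $|t-v-z-y|\le11g_i$. Take $k,k'\in S\cap Q(v,5g_i)$. The remainders

$$
t-k-z-y\qquad\text{and}\qquad t-k'-z-y
$$

have norm at most $16g_i\le R_{i-1}$.

We can choose one $y$ for which each remainder is a sum of one element from each of $S_0,\dots,S_{i-1}$. For $i\ge2$, any $y$ works by Lemma 1(b). For $i=1$, Lemma 1(a) excludes at most $2(\zeta+2)<J$ of the points $b+a_j$.

Subtracting the two resulting instances of (5), and using the induction hypothesis, gives

$$
\eta(k)-\eta(k')=\langle\alpha,k-k'\rangle.
$$

This proves the claim. For neighboring $v,v'\in Q(0,R_i)$, the windows of radius $5g_i$ share a level-$i$ cluster. Hence $\eta$ is affine on $S\cap Q(0,R_i)$. This set contains $S_0\cup\dots\cup S_i$, so the induction continues. At $i=p$, it is all of $S$. ∎

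### A.3 Rank of the Moment Map

Let $\mu^Z$ be the list of channel moments of order at most $q$ that involve no reserved channel. We view it as a polynomial map on $\bigoplus_{m\notin Z}V_m$. Set $d_0=d$ in the continuous model and $d_0=0$ in the discrete model.

**Lemma 3.** *Let $x$ be generic.*

*(a) For every $m\in\mathbb Z_L^d$, the following linear map on $V_m$ is injective:*

$$
\Phi_m^x(f)=\Big(\int f\,x_{m_1}\cdots x_{m_{q-1}}\Big)_{m_1,\dots,m_{q-1}\notin Z}.
$$

*(b) The Jacobian of $\mu^Z$ at $x$ has a kernel of dimension at most $d_0$.*

*Proof.* Both claims are lower bounds on the ranks of matrices of rational polynomials. It suffices to check them at the complex point $x^\star=\sum_{s\in S}\varphi_s$. Each channel of $x^\star$ is either zero or a single $\varphi_s$.

(a) Let $k\in F$ with $k\equiv m$, taking a representative with $|k|\le B$ in the discrete model. By Lemma 1(b), $-k$ is a sum of $q-1$ elements of $S$. The corresponding coordinate of $\Phi_m^{x^\star}(f)$ is $\widehat f(k)$.

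(b) Let $h$ lie in the kernel at $x^\star$. If $m\notin Z$ and $x^\star_m=0$, then differentiating $\int x_mx_{m_1}\cdots x_{m_{q-1}}$ for the tuples used in (a) gives $h_m=0$.

For the remaining channels, define

$$
\eta_t(s)=\widehat h(s-t),\qquad s\in S,\quad t\in L\mathbb Z^d,
$$

with $\widehat h=0$ outside $F$. These functions list all remaining coefficients of $h$. Put $T=\{t\}$ in the continuous model and $T=t+M\mathbb Z^d$ in the discrete model.

If $s_1+\dots+s_q\in T$, the derivative of the moment indexed by the residues of the $s_i$ is

$$
\sum_{i=1}^q\widehat h\Big(-\sum_{j\ne i}s_j\Big)=\sum_{i=1}^q\eta_t(s_i).
$$

So (5) holds. The vanishing hypothesis of Lemma 2 follows from the bandlimit in the continuous model, and it is vacuous in the discrete model. Hence $\eta_t(s)=\langle\alpha_t,s\rangle+\beta_t$.

*Continuous model.* If $t\neq0$, some coordinate of $t$ has absolute value at least $L$. One corner cluster then lies at distance greater than $B$ from $t$. The affine function $\eta_t$ vanishes on that cluster, so $\eta_t=0$. For $t=0$, Lemma 1(c) and (5) give $\beta_0=0$. Only the $d$ parameters in $\alpha_0$ remain.

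*Discrete model.* Take $t\in[0,M)^d$. By Lemma 1(c), each of $t,\,t-Me_1,\dots,\,t-Me_d$ is a sum of $q$ elements of $S$. Thus $\langle\alpha_t,t'\rangle+q\beta_t=0$ at each of these points $t'$, which forces $\eta_t=0$. ∎

### A.4 Competing Signals on the Reserved Channels

**Lemma 4.** *Let $x$ be generic and let $\mathcal M_q(x')=\mathcal M_q(x)$. There are invertible linear maps $A_m:V_m\to V_m$, for $m\in Z$, such that $x'_m=A_mx_m$ and*

$$
\int\prod_{i=1}^r A_{m_i}f_i=\int\prod_{i=1}^r f_i
\qquad\text{for all } r\in\{2,3\},\ m_i\in Z,\ f_i\in V_{m_i}. \tag{7}
$$

*Proof.* Call a Fourier coefficient *unreserved* if its channel is outside $Z$, and let $N$ be the number of these coefficients. Let $E\subseteq\mathbb C$ be the algebraic closure of the field generated by the unreserved coefficients of $x$. The reserved coefficients of $x$ are algebraically independent over $E$.

By Lemma 3(b) and the Jacobian criterion, the field

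$$
E_0=\mathbb Q(\mu^Z(x))=\mathbb Q(\mu^Z(x'))\subseteq E
$$

has transcendence degree at least $N-d_0$. In particular, at most $d_0$ unreserved coefficients of $x'$ vanish.

We first normalize $x'$. In the continuous model, each coordinate axis contains a nonzero frequency at which $x'$ has a nonzero unreserved coefficient. Choose $c\in(\mathbb C\setminus\{0\})^d$ so that $\widehat{x''}(k)=c^k\,\widehat{x'}(k)$ equals $1$ at these $d$ frequencies. This rescaling preserves the integral of every product of elements of $V$. In the discrete model, let $x''=x'$.

In both models, the unreserved coefficients of $x''$ generate a field that contains $E_0$ and has transcendence degree at most $N-d_0$. They are therefore algebraic over $E_0$, and so they belong to $E$.

Fix $m\in Z$. The matrices of $\Phi_m^x$ and $\Phi_m^{x''}$ have entries in $E$, and equality of moments gives

$$
\Phi_m^x(x_m)=\Phi_m^{x''}(x''_m).
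$$

The condition $\Phi_m^x(f)\in\operatorname{im}\Phi_m^{x''}$ is a system of linear equations in $f$ over $E$. It holds at $f=x_m$, whose coordinates are algebraically independent over $E$. Hence it holds for every $f$.

Since $\Phi_m^x$ is injective, comparing dimensions shows that $\Phi_m^{x''}$ is injective with the same image. Thus $A_m=(\Phi_m^{x''})^{-1}\Phi_m^x$ is invertible, has entries in $E$, and sends $x_m$ to $x_m''$.

Equality of the moments within $Z$ now reads $\int\prod_iA_{m_i}x_{m_i}=\int\prod_ix_{m_i}$. This is a polynomial equation over $E$ in the reserved coefficients of $x$, so it holds identically. Polarizing in any repeated channel gives (7). Finally, undoing the rescaling replaces $x''$ by $x'$ and preserves (7). ∎

## Appendix B: Proof of Upper Bound (Theorem 1)

Let $x$ be generic and let $x'$ be a signal with $\mathcal M_q(x')=\mathcal M_q(x)$. We apply Lemma 4 with several choices of $Z$. We write $A$ for $A_m$ when the channel is clear. The pairing $(f,g)\mapsto\int fg$ on $V_m\times V_{-m}$ is nondegenerate.

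### B.1 Identification with Continuous Shifts

Put $\rho(k)=\widehat{x'}(k)/\widehat x(k)$. We must show that $\rho$ is a character. Call a channel $m$, and each frequency in it, *regular* if every coordinate satisfies

$$
2m_i\not\equiv0\quad\text{and}\quad m_i\not\equiv\pm(2B+1)\pmod L.
$$

This excludes at most four residues per coordinate.

**Counting functions.** For $l\in\mathbb Z_L^d$ and $k\in F$, define

$$
N_l(k)=\#\{j\in F:\ j\equiv l,\ j+k\in F\}=\prod_{i=1}^d n_{l_i}(k_i).
$$

Here $n_{l_i}(k_i)$ counts the integers congruent to $l_i$ in an interval of $2B+1-|k_i|$ consecutive integers. On a regular channel $m$, these functions have two properties.

First, *they separate frequencies*. The interval length is not divisible by $L$, so $l_i\mapsto n_{l_i}(k_i)$ takes exactly two values, which differ by one. Suppose $k\equiv k'\equiv m$ and $N_l(k)=N_l(k')$ for all $l$. Then the corresponding one-dimensional factors are proportional as functions of $l_i$. Their ranges both have width one, so they are equal. Summing over $l_i$ gives $|k_i|=|k_i'|$. Since $2m_i\not\equiv0$, we get $k=k'$.

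Second, *at most $4^d$ of them are distinct*. Moving $k_i$ away from zero by $L$ lowers $n_{l_i}(k_i)$ by exactly one. So $n_{l_i}$ is determined on the class $m_i$ by its values at the smallest positive and the largest negative frequency. Each of these has at most two possible values.

For each regular $m$, fix a set $\Lambda_m$ of at most $4^d$ indices that represent all the functions $N_l$ on that channel.

**The maps $A_m$ are diagonal.** Let $m$ be regular, and suppose $Z$ contains $\pm m$, $\pm l$, and $\pm(l+m)$ for all $l\in\Lambda_m$. Let $\Pi$ be the orthogonal projection onto $V$, and set $P_fu=\Pi(fu)$. For $f\in V_m$, $u\in V_l$, and $v\in V_{-l-m}$, equation (7) gives

$$
\int (P_{Af}Au)\,Av=\int fuv=\int (AP_fu)\,Av.
$$

Hence $P_{Af}A=AP_f$ on $V_l$. Likewise, $P_{Ag}A=AP_g$ on $V_{l+m}$ for $g\in V_{-m}$. The trace of $P_gP_f$ on $V_l$ is therefore unchanged when $(f,g)$ is replaced by $(Af,Ag)$.

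In the Fourier basis, this trace is

$$
\sum_{k\equiv m}N_l(k)\,\widehat f(k)\,\widehat g(-k)=\int (N_lf)\,g,
$$

where $N_l$ acts as a Fourier multiplier. Combining its invariance with (7), we obtain

$$
\int(N_lAf)\,Ag=\int(N_lf)\,g=\int(AN_lf)\,Ag.
$$

So $A_m$ commutes with $N_l$ for all $l\in\Lambda_m$. These multipliers separate frequencies, so $A_m$ is diagonal. Since $A_mx_m=x'_m$, its diagonal entries are the numbers $\rho(k)$.

**Recovering the phases.** Let $k,k'$ be regular frequencies in channels $m,m'$, with $k+k'\in F$. Reserve the channels required above for both $m$ and $m'$, together with $\pm(m+m')$. This uses at most $6+8\cdot4^d=\zeta$ channels.

Applying (7) to $(\varphi_k,x_{-m})$ and to $(\varphi_k,\varphi_{k'},x_{-m-m'})$ yields

$$
\rho(k)\rho(-k)=1,\qquad \rho(k)\rho(k')\rho(-k-k')=1.
$$

The first identity holds for $k'$ as well. Both signals are real, so $\rho(-j)=\overline{\rho(j)}$ for every $j\in F$. Consequently,

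$$
|\rho(k)|=|\rho(k')|=1,\qquad \rho(k+k')=\rho(k)\rho(k'). \tag{8}
$$

Now let $a\in F$, and let $e,e'$ be standard basis vectors. We can write $a=k+k'$ so that $k,\,k+e,\,k',\,k'+e'$ are all regular elements of $F$. Indeed, at most 16 residues are forbidden for each coordinate of $k$, so we may choose $k$ within distance $9$ of $a/2$.

By (8), $|\rho(a)|=1$. Whenever the four arguments lie in $F$, (8) also gives

$$
\rho(a+e+e')\,\rho(a)=\rho(k+e)\rho(k'+e')\rho(k)\rho(k')=\rho(a+e)\,\rho(a+e').
$$

Thus each ratio $\rho(a+e)/\rho(a)$ is independent of $a$. The first moment gives $\rho(0)=1$. Hence $\rho(k)=e^{2\pi\mathrm i\langle k,\tau\rangle}$ for some $\tau\in\mathbb T^d$, that is, $x'=x(\cdot+\tau)$.

### B.2 Identification with Discrete Shifts

Here $V$ is the algebra of all functions on the fine grid, and $V_mV_{m'}\subseteq V_{m+m'}$. Given $m$ and $m'$, take $Z=\{0,\pm m,\pm m',\pm(m+m')\}$. By (7) and nondegeneracy of the pairing,

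$$
A(fg)=(Af)(Ag) \tag{9}
$$

whenever the channels of $f$, $g$, and $fg$ belong to $Z$.

Fix one representative $a$ of each coset of $G$. The space $V_m$ consists of the functions satisfying $f(a+u)=e^{2\pi\mathrm i\langle m,u\rangle}f(a)$ for all representatives $a$ and all $u\in G$. In particular, $V_0$ is the algebra of functions on the set of cosets.

By (9), $A_0$ is an automorphism of this algebra. So $(A_0f)(a)=f(\pi(a))$ for some permutation $\pi$ of the representatives. The values $x_0(a)$ are distinct by genericity. Hence $\pi$ is determined by $x_0$ and $x'_0$, and does not depend on $Z$.

Applying (9) with the indicator of a coset as one factor shows that

$$
(A_mf)(a)=\rho_a(m)\,f(\pi(a)),\qquad f\in V_m,
$$

for nonzero scalars $\rho_a(m)$. Taking $f=x_m$ gives $\rho_a(m)=x'_m(a)/x_m(\pi(a))$, where the denominator is nonzero by genericity. These scalars therefore do not depend on $Z$ either.

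Equation (9) now gives $\rho_a(m+m')=\rho_a(m)\rho_a(m')$ for all $m,m'$. Hence $\rho_a(m)=e^{2\pi\mathrm i\langle m,u_a\rangle}$ for some $u_a\in G$. Summing over channels,

$$
x'(a+u)=x(\pi(a)+u_a+u)\qquad\text{for all }u\in G.
$$

So $x'$ is equivalent to $x$. This completes the proof of part 1.

### B.3 The Estimation Error

We claim that there is a constant $c_x>0$ such that every signal $x'$ satisfies

$$
\|\mathcal M_q(x')-\mathcal M_q(x)\|_2\ge c_x\operatorname{dist}(x',x). \tag{10}
$$

Replace $x'$ by the equivalent signal nearest to $x$, which changes neither side. There are three regions to consider.

*Near $x$.* Apply Lemma 3(b) with $Z=\emptyset$. In the discrete model, the Jacobian at $x$ is injective. In the continuous model, its kernel is exactly the span of the $d$ independent directions $\partial_ix$, and $x'-x$ is orthogonal to these by minimality. Taylor expansion gives (10) whenever $\operatorname{dist}(x',x)\le\varepsilon$, for some $\varepsilon>0$.

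*At intermediate distance.* On the compact set where $\operatorname{dist}(x',x)\ge\varepsilon$ and $\|x'\|\le2\|x\|$, the left side of (10) has a positive minimum by part 1.

*Far from $x$.* If $\|x'\|>2\|x\|$, the left side is at least $\|x'\|^2-\|x\|^2\ge\|x\|\operatorname{dist}(x',x)$.

This proves (10). Each summand defining $\widehat{\mathcal M}_\nu$ is a polynomial of degree at most $q$ in $(Y_i,\sigma)$. For $\sigma\ge1$, its variance is thus $O(\sigma^{2q})$, and so

$$
\mathbb E\|\widehat{\mathcal M}-\mathcal M_q(x)\|_2^2=O(\sigma^{2q}/n).
$$

By the definition of the estimator,

$$
\|\mathcal M_q(\widetilde x_n)-\mathcal M_q(x)\|_2\le2\|\widehat{\mathcal M}-\mathcal M_q(x)\|_2.
$$

Combining these two bounds with (10) proves part 2. ∎

## Appendix C: Proof of Lower Bound (Theorem 2)

**A competing signal.** The moment (2) vanishes unless $m_1+\dots+m_r=0$ in $\mathbb Z_L^d$. A multiset with this property is determined by any $r-1$ of its elements. So there are at most $\binom{L^d+q-1}{q-1}$ distinct nonzero channel moments of order at most $q$. Under (4), the Jacobian of $\mathcal M_q$ has rank less than $D-d$.

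At a generic $x$, this rank is maximal and hence locally constant. By the constant rank theorem, the signals near $x$ with the same moments form a manifold of dimension greater than $d$. The equivalence class of $x$ has dimension at most $d$. We can therefore choose an inequivalent $x'$ with $\mathcal M_q(x')=\mathcal M_q(x)$.

**Indistinguishability.** Let $v$ and $v'$ be the random noiseless pixel vectors generated by $x$ and $x'$. Subtract their common mean from both, and let $R$ bound their Euclidean norms. Their moments still agree through order $q$.

Relative to $\mathcal N(0,\sigma^2I)$, a centered observation under $x$ has density

$$
f(y)=\mathb E\exp\!\Big(\frac{\langle y,v\rangle}{\sigma^2}-\frac{\|v\|_2^2}{2\sigma^2}\Big)\ge e^{-R^2/(2\sigma^2)},
$$

by Jensen's inequality. Define $f'$ in the same way from $v'$. For fixed vectors $a$ and $b$, the product of the two corresponding exponential factors has Gaussian integral $e^{\langle a,b\rangle/\sigma^2}$. Expanding this exponential gives, for $\sigma\ge1$,

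$$
\int(f-f')^2\,d\mathcal N(0,\sigma^2I)
=\sum_{r>q}\frac{\|\mathbb E\,v^{\otimes r}-\mathbb E\,v'^{\otimes r}\|_2^2}{r!\,\sigma^{2r}}
\le\frac{4e^{R^2}}{\sigma^{2q+2}}.
$$

The $\chi^2$-divergence between the two laws of one observation is thus at most $4e^{3R^2/2}\sigma^{-2q-2}$. The same bound holds for the Kullback–Leibler divergence.

Take $c=e^{-3R^2/2}/8$. For $n\le c\,\sigma^{2q+2}$, Pinsker's inequality bounds the total variation distance between the two $n$-sample laws by $1/2$. No output is at distance less than $\operatorname{dist}(x,x')/2$ from both signals. Under one of them, the error is therefore at least this large with probability at least $1/4$.

**The sufficient condition for (4).** If $q\le1+\frac12\ln D$, then $D^{1/(q-1)}\ge e^2$. If also $L^d\le qD^{1/(q-1)}/50$, then

$$
\binom{L^d+q-1}{q-1}
\le\Big(e+\frac{eL^d}{q-1}\Big)^{q-1}
\le\Big(\frac1e+\frac{e}{25}\Big)^{q-1}D
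<\frac D2\le D-d.
$$

The last step uses $D\ge L^d\ge2d$. ∎
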